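\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\ve}{\varepsilon}
\DeclareMathOperator{\Var}{Var}

\title{Sharp Onset, Collapse and Generalization Times\\ for Generative Diffusion on Non-linear Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a diffusion model driven by the empirical score of $P=e^{\alpha N}$ points from the Hidden Manifold Model, with latent dimension $D=\alpha_DN$ and activation $g$. Its reverse process has an onset time $t_o$, a collapse time $t_c$ and a generalization time $t_g$. For non-linear $g$, the times $t_o$ and $t_g$ were known through numerical solutions of replica equations. We prove explicit asymptotic formulas for all three, for every Lipschitz activation. As $\alpha_D\to0$ they are given by variational problems in at most two variables, uniformly in $\alpha$. As $\log P/D\to\infty$ they satisfy $t_g:t_c:t_o\simeq\alpha_D:1:e$ with an explicit prefactor, at any aspect ratio below the Gaussian measure of $\{g'\neq0\}$. This proves the plateau of $t_o/t_c$ conjectured by Achilli et al.\ and identifies its height as Euler's number. At arbitrary parameters we show that $t_c<t_o\le(4+o(1))t_c$, with optimal constants. Finally, the ordering $t_g<t_c$ holds in both limits but not in general: there are activations for which $t_g$ exceeds even $t_o$ by an arbitrarily large factor.
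\end{abstract}

\section{Introduction}

A diffusion model that follows the empirical score ends on a training point. With exponentially many data in high dimension, the choice of that point is made at a sharp time. Biroli et al.\ \cite{bbbm} located it by a mapping to the Random Energy Model (REM), which also governs the capacity of dense associative memories \cite{lm} and high-dimensional kernel density estimation \cite{bm}. A local version of the latter theory was developed in \cite{mg}.

Our starting point is the work of Achilli, Ambrogioni, Lucibello, M\'ezard and Ventura \cite{source}, who introduced the times $t_o$ and $t_g$ and studied them, together with $t_c$, on the Hidden Manifold Model (HMM). They derived closed equations for $t_c$ and $t_o$ for Gaussian data on a subspace, and treated non-linear manifolds numerically within a replica symmetric ansatz. From the linear and $\tanh$ cases they concluded that $t_g<t_c<t_o$ and that $t_g/t_c\to0$ as $\alpha_D\to0$. They also saw $t_o/t_c$ reach a plateau in the linear case and conjectured the same for the non-linear one.

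Of the three times, $t_c$ is the best understood. George, Veiga and Macris \cite{gvm} expressed it, by a REM argument, through the free energy of a generalized linear model \cite{barbier}. Hunt, Kamb and Ganguli \cite{hkg} obtained the criterion ``mutual information equals $\log P$'' for general data. These results rest on Bayes optimality. The times $t_o$ and $t_g$ probe the noised density at a \emph{noiseless} point, where that structure is absent, and we know of no rigorous evaluation of them on a non-linear HMM. We obtain one from a conditional first moment bound and a matching change of measure. The paper proceeds as follows.
\begin{itemize}
\item Sections \ref{sec:hmm} and \ref{sec:dm} define the model and state the results. The main one is Theorem \ref{thm:main}.
\item Section \ref{sec:rem} gives the estimates that replace the replica computation.
\item Section \ref{sec:mem} computes and compares the collapse and onset times.
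\item Section \ref{sec:gen} computes the generalization time, and builds a manifold on which it lies outside the memorization phase.
\end{itemize}
The longer computations are in the appendices.

\section{The Hidden Manifold Model}\label{sec:hmm}

Let $g:\mathbb R\to\mathbb R$ be non-constant and $L$-Lipschitz. No smoothness, monotonicity or symmetry is assumed. Let $F\in\mathbb R^{N\times D}$ have i.i.d.\ standard Gaussian entries, and let $z^0,\dots,z^P$ be i.i.d.\ $\N(0,I_D)$, independent of $F$. In the HMM \cite{goldt},
\[
\xi^\mu=G(z^\mu),\qquad G(z)=g(Fz/\sqrt D),
\]
with $g$ acting entrywise. The training set is $\xi^1,\dots,\xi^P$, and $\xi^0$ is a test point. We let $N\to\infty$ with $D/N\to\alpha_D>0$ and $P=\lceil e^{\alpha N}\rceil$, $\alpha>0$. ``W.h.p.'' and $o_\Prob(1)$ refer to this limit. The letters $U,V,W,Z$ denote independent standard Gaussians, and
\[
a=\frac{\alpha}{\alpha_D}=\lim\frac{\log P}{D},\qquad \alpha_{\max}=\Prob(g'(U)\ne0)\in(0,1].
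\]
For $m\in\mathbb R$ and $v>0$ put $\Delta_{m,v}=g(U)-g(mU+\sqrt vW)$, and for $v\le1$ put $U_v=\sqrt{1-v}\,V+\sqrt v\,W$. Define
\[
k(m,v)=\tfrac12(m^2+v-1-\log v),\qquad K(m,v)=\E\Delta_{m,v}^2,\qquad M(v)=\E\Var(g(U_v)\mid V).
\]
The functions $K$ and $M$ are continuous and positive. The function $k\geq0$ is convex, with compact sublevel sets.

\section{Diffusion with the Empirical Score}\label{sec:dm}

\subsection{The Three Times}

Let $\gamma_t$ be the density of $\N(0,tI_N)$. The true and empirical noised densities are
\[
p_t(x)=\E_z\gamma_t(x-G(z)),\qquad p_t^{emp}(x)=\frac1P\sum_{\mu=1}^P\gamma_t(x-\xi^\mu).
\]
The reverse process with score $\nabla\log p_t^{emp}$, started from its exact marginal, is the time reversal of a Brownian motion issued from a uniformly chosen training point. By exchangeability we take that point to be $\xi^1$ and write $x_t=\xi^1+\omega_t$, with $\omega$ an independent Brownian motion. The weight of the other points relative to $\xi^1$ is
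\[
O_t(x)=\sum_{\mu\ge2}\frac{\gamma_t(x-\xi^\mu)}{\gamma_t(x-\xi^1)}.
\]
We use the finite-$N$ versions of the definitions in \cite{source}:
\[
t_o=\inf\{t>0:O_t(\xi^1)>1\},\qquad t_c=\inf\{t>0:O_t(x_t)>1\},\qquad t_g\in\operatorname*{argmin}_{t>0}\tilde D_N(t).
\]
Here $\tilde D_N(t)=-\frac1N\E\log p_t^{emp}(\xi^0)$ is the time-dependent part of the Kullback--Leibler (KL) divergence from the target. Below $t_o$ a training point dominates the mixture at its own location. Below $t_c$ it dominates along the whole remaining trajectory. Both times are random, while $t_g$ is deterministic. Our statements hold for every choice of minimizer.

\subsection{Main Results}

As in \cite{source}, the limit $N\to\infty$ is taken first. We write $t\simeq t'$ in a limit of the parameters $(\alpha,\alpha_D)$ if, for every $\ve>0$, all parameters far enough along that limit satisfy $|t/t'-1|\le\ve$ w.h.p. Define $\kappa=\kappa(\alpha_D)$ by
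\begin{equation}\label{eq:kappa}
1+\log\kappa=\min_{y>0}\Big[\frac{\Lambda(\alpha_Dy)}{\alpha_D}-\log y\Big],\qquad \Lambda(s)=\E\log\big(1+s\,g'(U)^2\big),
\end{equation}
and set
\[
\tau_g(a)=\min_{k(m,v)\le a}K(m,v),\quad
\tau_c(a)=\inf_{\substack{v\le1\\k(0,v)<a}}\frac{M(v)}{2(a-k(0,v))},\quad
\tau_o(a)=\inf_{k(m,v)<a}\frac{K(m,v)}{2(a-k(m,v))}.
\]
These three functions are positive and non-increasing.

\begin{theorem}\label{thm:main}
Let $g$ be any non-constant Lipschitz function.
\begin{enumerate}
\item[(a)] Fix $\bar\alpha<\alpha_{\max}$. As $a\to\infty$, uniformly in $\alpha_D\in(0,\bar\alpha]$,
\[
t_g\simeq\kappa e^{-2a},\qquad t_c\simeq\frac{\kappa}{\alpha_D}e^{-2a},\qquad t_o\simeq e\,\frac{\kappa}{\alpha_D}e^{-2a}.
\]
Moreover $\kappa\to\E g'(U)^2$ as $\alpha_D\to0$.
\item[(b)] As $\alpha_D\to0$, uniformly in $\alpha\in(0,\infty)$,
\[
t_g\simeq\tau_g(a),\qquad t_c\simeq\tau_c(a)/\alpha_D,\qquad t_o\simeq\tau_o(a)/\alpha_D .
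\]
\item[(c)] $\tau_o(a)\le e\,\tau_c(a)$ for every $a$, and $\sup_a\tau_g(a)/\tau_c(a)<\infty$.
\end{enumerate}
\end{theorem}

Part (a) contains the limit $\alpha_D\to0$ at fixed $\alpha$ considered in \cite{source}. There it gives $t_o/t_c\simeq e$ and $t_g/t_c\simeq\alpha_D$ for every activation. It also covers $\alpha\to\infty$ at any fixed $\alpha_D<1$ for $\tanh$, and at any fixed $\alpha_D<1/2$ for ReLU. For $g(u)=u$, part (b) gives $\tau_c=(e^{2a}-1)^{-1}$ and $\log(1+1/\tau_o)+1/(1+\tau_o)=2a$, which are the Gaussian formulas of \cite{source}.

The other two results concern fixed parameters.

\begin{theorem}\label{thm:order}
For every $g,\alpha,\alpha_D$, the time $t_c$ converges in probability to the unique root $\bar t_c$ of $I(t)=\alpha$, with $I$ as in \eqref{eq:PsiI}. There is $c=c(g,\alpha,\alpha_D)>0$ such that, for every $\ve>0$, w.h.p.
\[
(1+c)\,t_c\le t_o\le(4+\ve)\,t_c .
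\]
Neither of the constants $1$ and $4$ can be improved uniformly in $(g,\alpha,\alpha_D)$.
\end{theorem}

Together, Theorems \ref{thm:main} and \ref{thm:order} give $t_g\le C(g)\alpha_Dt_c<t_c<t_o$ w.h.p., for all $\alpha>0$, once $\alpha_D$ is below a threshold depending only on $g$. That dependence cannot be removed.

\begin{theorem}\label{thm:counter}
For every $\alpha\ge2$ and every sufficiently small $\alpha_D$ there is a bounded Lipschitz activation for which $t_c<t_o\le5e^{-2\alpha}$ w.h.p., while $t_g>1/2$ for all large $N$.
\end{theorem}

\section{Random Energy Model Estimates}\label{sec:rem}

For a real variable $X$, let $i(X,s)$ be the mutual information between $X$ and $\sqrt sX+Z$. It is concave and non-decreasing in $s$, has slope $\frac12\Var X$ at $0$, and is at most $\frac12\log(1+s\Var X)$ \cite{gsv}. For sub-Gaussian $X_0,X_1$ on a common space,
\begin{equation}\label{eq:lip}
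|i(X_1,s)-i(X_0,s)|\le s\max(\|X_0\|_2,\|X_1\|_2)\,\|X_1-X_0\|_2 .
\end{equation}
Indeed, let $X_\theta=(1-\theta)X_0+\theta X_1$ and $Y=\sqrt sX_\theta+Z$. The score of $Y$ is $-\E(Z|Y)$, so
$\partial_\theta\, i(X_\theta,s)=\sqrt s\,\E[\E(Z|Y)(X_1-X_0)]=s\,\E[(X_\theta-\E(X_\theta|Y))(X_1-X_0)]$.

Define
\[
A(m,v,t)=-\E_U\log\E_We^{-\Delta_{m,v}^2/2t},\qquad B(v,t)=\E_V\,i\big(g(U_v),1/t\big),
\]
where $i$ is computed at fixed $V$. Both are continuous. As functions of $1/t$ they are concave and non-decreasing and vanish at $0$, with initial slopes $K/2$ and $M/2$. Put
\begin{equation}\label{eq:PsiI}
\Psi(t)=\min_{k(m,v)\le a}\big[\alpha_Dk(m,v)+A(m,v,t)\big],\qquad I(t)=\inf_{0<v\le1}\big[\alpha_Dk(0,v)+B(v,t)\big].
\end{equation}
The function $\Psi$ is continuous.

The relevant REM has energies $R_\mu=\|\xi^\mu-\xi^0\|^2/N$. Write
\[
S(t)=\sum_{\mu=1}^Pe^{-NR_\mu/2t},\qquad f_N(t)=-\frac1N\E\log\frac{S(t)}P,\qquad d_N=\E\min_{1\le\mu\le P}R_\mu .
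\]
The non-decreasing function $t\mapsto O_t(\xi^1)$ has the law of $S$ with $P-1$ in place of $P$. This change affects none of the estimates.

\begin{lemma}\label{lem:first}
For every $t>0$, $\liminf f_N(t)\ge\Psi(t)$ and $\liminf d_N\ge2t(\Psi(t)-\alpha)$. If $\Psi(t)>\alpha$, then $t_o\ge t$ w.h.p.
\end{lemma}

\begin{proof}
Let $u=Fz^0/\sqrt D$. Write $z^\mu=m_\mu z^0+z_\perp^\mu$ with $z_\perp^\mu\perp z^0$, and set $v_\mu=\|z^\mu_\perp\|^2/D$. Given $(z^0,u)$, the variables $m_\mu\sim\N(0,\|z^0\|^{-2})$ and $Dv_\mu\sim\chi^2_{D-1}$ are independent. Since $\|z^0\|^2/D\to1$, the pair $(m_\mu,v_\mu)$ satisfies a large deviation principle with speed $D$ and rate $k$. Fix $a'>a$. By a union bound, w.h.p.\ all $P$ pairs lie in the compact set $\mathcal C=\{k\le a'\}$.

Given $(z^0,u,z^\mu)$, the vector $Fz^\mu/\sqrt D$ has law $\N(m_\mu u,v_\mu I_N)$. The conditional mean of $e^{-NR_\mu/2t}$ is therefore $\exp(-\sum_i\ell(u_i,m_\mu,v_\mu))$, where
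\[
\ell(x,m,v)=-\log\E_We^{-(g(x)-g(mx+\sqrt vW))^2/2t}.
\]
This function is continuous, and $0\le\ell\le C(1+x^2)$ on $\mathcal C$ by Jensen's inequality. By the uniform law of large numbers, $\frac1N\sum_i\ell(u_i,m,v)\to A(m,v,t)$ in probability, uniformly on $\mathcal C$. Apply Varadhan's upper bound to the average over $(m_\mu,v_\mu)\in\mathcal C$, then Markov's inequality given $(z^0,u)$, and let $a'\downarrow a$. This gives
\[
\tfrac1N\log S(t)\le\alpha-\Psi(t)+o_\Prob(1).
\]
The claims follow because $e^{-N\min R_\mu/2t}\le S(t)\le P$, and lower bounds in probability pass to the means of non-negative variables.
\end{proof}

For the opposite bounds let $\nu=\N(0,I_D)$. Call a pair $(r,h)$ \emph{attainable} if there is a Gaussian law $\pi=\N(mz^0,\Sigma)$ such that
\[
\E_{z\sim\pi}\|G(z)-\xi^0\|^2/N\le r+o_\Prob(1),\qquad \mathrm{KL}(\pi\|\nu)/D\le h+o_\Prob(1).
\]
Here $m$ is fixed, and $\Sigma\succ0$ may depend on $(F,z^0)$ but has operator norm bounded by a constant. The rows of $F$ satisfy $\max_i|\,\|F_i\|^2/D-1|\to0$ in probability, so the choice $\Sigma=vI_D$ shows that
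\begin{equation}\label{eq:iso}
(K(m,v),k(m,v))\ \text{is attainable for all }m,v.
\end{equation}

\begin{lemma}\label{lem:tilt}
If $(r,h)$ is attainable and $h<a$, then
\[
\limsup d_N\le r,\qquad \limsup f_N(t)\le\alpha_Dh+\frac r{2t},\qquad t_o\le\frac{r}{2\alpha_D(a-h)}+o_\Prob(1).
\]
\end{lemma}

\begin{proof}
Fix $r'>r$ and $h'\in(h,a)$, and let $\mathcal B=\{z:\|G(z)-\xi^0\|^2\le Nr'\}$. By Markov's inequality, w.h.p.\ $\pi(\mathcal B)$ is at least a positive constant. Under $\pi$, the variable $\log(d\pi/d\nu)$ has mean $\mathrm{KL}(\pi\|\nu)$ and variance $\frac12\|\Sigma-I\|_F^2+m^2\,z^0\!\cdot\Sigma z^0$, which is $O(D)$ w.h.p. Hence $\nu(\mathcal B)\ge e^{-Dh'}$ w.h.p.

Given $(F,z^0)$, the number of training points with $z^\mu\in\mathcal B$ is binomial, so w.h.p.\ it is at least $\frac12Pe^{-Dh'}\to\infty$. Then $\min R_\mu\le r'$ and $S(t)\ge\frac12Pe^{-Dh'-Nr'/2t}$ for all $t$. These bounds pass to the means by uniform integrability: $\min R_\mu\le R_1$, $-\frac1N\log(S/P)\le\frac1N\log P+R_1/2t$, and $R_1$ is bounded in $L^2$.
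\end{proof}

The next two lemmas make these bounds meet at small scales. They are proved in Appendices \ref{app:scalar} and \ref{app:trial}. Fix $\bar\alpha<\alpha_{\max}$.

\begin{lemma}\label{lem:scalar}
For $\alpha_D\in(0,\bar\alpha]$, the constant $\kappa$ and a minimizer $y_*$ in \eqref{eq:kappa} stay in a compact subset of $(0,\infty)$, and $\kappa\to\E g'(U)^2$ as $\alpha_D\to0$. As $\tau=\alpha_Dt\to0$, uniformly in $\alpha_D\le\bar\alpha$ and in $\alpha$,
\[
\frac{2I(t)}{\alpha_D}=\log\frac\kappa\tau+o(1),\qquad \frac{2\Psi(t)}{\alpha_D}\ge1+\log\frac\kappa\tau-o(1).
\]
\end{lemma}

\begin{lemma}\label{lem:trial}
For every $\ve>0$ there is $r_0>0$ such that $\big((1+\ve)r,\ \frac12\log(\kappa/r)+\ve\big)$ is attainable for all $r\le r_0$ and $\alpha_D\le\bar\alpha$.
\end{lemma}

The extra $1$ in the bound for $\Psi$ produces the factor $e$. It reflects the familiar gap of half a nat per dimension between the peak and the typical value of a Gaussian log-density, here along the $D$ tangent directions.

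\section{Memorization}\label{sec:mem}

\subsection{Collapse Time}

The equation $I(t)=\alpha$ is the criterion of \cite{gvm,hkg}. We need it for the pathwise time $t_c$, and derive it by the information density argument of channel coding \cite{vh} and a maximal inequality.

We use Theorem 1 of \cite{barbier} with a standard Gaussian prior and the channel $u\mapsto g(u)+\sqrt tZ$. Its hypotheses hold for Lipschitz $g$ and $t>0$, and it states that
\[
\frac1N\E\log p_t(x_t)+\frac12\log(2\pi et)\longrightarrow\sup_{0<v\le1}\inf_{r\ge0}\Big[\frac{\alpha_D}2\big(rv-\log(1+r)\big)-B(v,t)\Big].
\]
Minimizing over $r$ shows that the right side is $-I(t)$. As a function of the standard Gaussian variables $(F,z^1,\omega_t/\sqrt t)$, the quantity $\log p_t(x_t)$ has gradient of norm at most
\[
C_t\Big\langle\|x_t-G(z)\|\Big(1+\frac{\|F\|_{op}+\|z\|+\|z^1\|}{\sqrt D}\Big)\Big\rangle ,
\]
where $\langle\cdot\rangle$ averages $z$ over the posterior given $(F,x_t)$. By Bayes' rule $(F,x_t,z)$ has the law of $(F,x_t,z^1)$, so this bound has mean square $O(N)$. The Gaussian Poincar\'e inequality gives
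\begin{equation}\label{eq:conc}
\tfrac1N\log p_t(x_t)=-I(t)-\tfrac12\log(2\pi et)+o_\Prob(1).
\end{equation}

The function $I$ is concave and non-decreasing in $1/t$, and $I(t)\le M(1)/2t$. It diverges as $t\to0$: use the term $k(0,v)$ for $v\le\sqrt t$, and \eqref{eq:coarse} for $v>\sqrt t$. Its slopes in $1/t$ are therefore strictly positive, and $\bar t_c$ exists and is unique.

For $s,t>0$ we have
\[
\E[O_t(x_s)\mid F,z^1,\omega_s]=(P-1)\frac{p_t(x_s)}{\gamma_t(\omega_s)},\qquad \E\frac{p_t(x_s)}{p_s(x_s)}=1 .
\]
Two applications of Markov's inequality and \eqref{eq:conc} yield
\begin{equation}\label{eq:odds}
\tfrac1N\log O_t(x_s)\le\alpha-I(s)+k(0,s/t)+o_\Prob(1).
\end{equation}
In particular $O_t(x_t)\to0$ in probability for $t<\bar t_c$. With $\delta_\mu=\xi^\mu-\xi^1$,
\begin{equation}\label{eq:exp}
O_t(\xi^1+b)=\sum_{\mu\ge2}\exp\big(\delta_\mu\cdot b/t-\|\delta_\mu\|^2/2t\big).
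\end{equation}
Since $\lambda\omega_{1/\lambda}$ is a Brownian motion, $O_{1/\lambda}(x_{1/\lambda})$ is a positive martingale in $\lambda$ given the data. By the maximal inequality, w.h.p.\ it stays below $1$ for all $\lambda\ge1/t$. Thus $t_c\ge t$ w.h.p.

For $t>\bar t_c$, exchangeability gives $\E[p_t(x_t)/p_t^{emp}(x_t)]=1$. Since $1+O_t(x_t)=Pp_t^{emp}(x_t)/\gamma_t(\omega_t)$, we get
\begin{equation}\label{eq:large}
\tfrac1N\log(1+O_t(x_t))\ge\alpha-I(t)-o_\Prob(1),\qquad \alpha-I(t)>0 .
\end{equation}
Thus $t_c\le t$ w.h.p., and $t_c\to\bar t_c$.

\subsection{Onset versus Collapse}

The two inequalities in Theorem \ref{thm:order} are sample versions of the KL and Bhattacharyya bounds on mutual information \cite{ho,kt}, with an extra step to make the first one strict.

By \eqref{eq:exp} and Cauchy--Schwarz, $O_t(\xi^1)^2\le O_t(\xi^1+\omega_s)\,O_t(\xi^1-\omega_s)$, and both factors obey \eqref{eq:odds}. Take $s=(1-\eta)\bar t_c$ and $t=(1+\eta)\bar t_c$. Then $I(s)-\alpha$ is at least a positive constant times $\eta$, whereas $k(0,s/t)=O(\eta^2)$. For small $\eta$ it follows that $t_o\ge(1+\eta)\bar t_c$ w.h.p.

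Subadditivity of the square root in \eqref{eq:exp} gives $\E_\omega O_t(x_t)^{1/2}\le O_{4t}(\xi^1)$. Hence $\E[O_t(x_t)^{1/2};\,t_o>4t]\le1$. For $t>\bar t_c$, \eqref{eq:large} then forces $\Prob(t_o>4t)\to0$. The optimality of the constants is proved in Appendix \ref{app:sharp}, which completes Theorem \ref{thm:order}.

\subsection{Explicit Formulas}\label{sec:explicit}

We now compute $t_c$, $t_o$ and the nearest-neighbor distance $d_N$.

\paragraph{Large $a$.} Put $r_*=\kappa e^{-2a}$ and $t_*=r_*/\alpha_D$. Lemma \ref{lem:scalar} says that, as $\alpha_Dt\to0$,
\begin{equation}\label{eq:near}
I(t)=\alpha+\frac{\alpha_D}2\Big(\log\frac{t_*}t+o(1)\Big),\qquad
\Psi(t)\ge\alpha+\frac{\alpha_D}2\Big(1+\log\frac{t_*}t-o(1)\Big).
\end{equation}
The first relation gives $t_c\simeq t_*$. By Lemma \ref{lem:first}, the second gives $t_o\ge(e-o(1))t_*$ w.h.p.\ and, at $t=t_*$, $\liminf d_N\ge(1-o(1))r_*$.

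Apply Lemmas \ref{lem:tilt} and \ref{lem:trial} with $r=e^{4\ve}r_*$, so that $h=a-\ve$, and with $r=er_*$, so that $h=a-\frac12+\ve$. They give
\[
\limsup d_N\le(1+\ve)e^{4\ve}r_*,\qquad t_o\le\frac{1+\ve}{1-2\ve}\,e\,t_*+o_\Prob(1).
\]
Therefore, as $a\to\infty$ and uniformly in $\alpha_D\le\bar\alpha$,
\begin{equation}\label{eq:dense}
d_N\simeq r_*,\qquad t_c\simeq t_*,\qquad t_o\simeq e\,t_* .
\end{equation}

The threshold $\alpha_{\max}$ cannot be raised in general. For ReLU, revealing the sign of the input gives $I(t)\le B(1,t)\le\log2+\frac14\log(1+1/t)$. So $\bar t_c=O(e^{-4\alpha})$, which is $o(e^{-2a})$ when $\alpha_D>1/2$.

\paragraph{Small $\alpha_D$ and $a\le a_1$.} Fix $a_1<\infty$. Lemma \ref{lem:tilt}, \eqref{eq:iso} and the bound $B\le M/2t$ give, at any $\alpha_D$,
\[
\limsup d_N\le\tau_g(a),\qquad \alpha_D\bar t_c\le\tau_c(a),\qquad \alpha_Dt_o\le\tau_o(a)+o_\Prob(1).
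\]
As $t\uparrow\infty$ we have $2tA\uparrow K$ and $2tB\uparrow M$. By Dini's theorem there is $T$ such that $2tA\ge(1-\ve)K$ and $2tB\ge(1-\ve)M$ for $t\ge T$, on the compact sets $\{k(m,v)\le a_1\}$ and $\{v\le1:k(0,v)\le a_1\}$.

For small $\alpha_D$, both $(1-2\ve)\tau_o(a)/\alpha_D$ and $(1-\ve)\tau_c(a)/\alpha_D$ exceed $T$ for all $a\le a_1$. By the definitions of $\tau_o$ and $\tau_c$, we have $\Psi>\alpha$ at the first of these times and $I\ge\alpha$ at the second. They are therefore lower bounds for $t_o$ (w.h.p.) and for $\bar t_c$. Lemma \ref{lem:first} at $t=T$ also gives $\liminf d_N\ge(1-\ve)\tau_g(a)-2Ta_1\alpha_D$. So, as $\alpha_D\to0$ and uniformly in $a\le a_1$,
\begin{equation}\label{eq:thin}
d_N\simeq\tau_g(a),\qquad t_c\simeq\tau_c(a)/\alpha_D,\qquad t_o\simeq\tau_o(a)/\alpha_D .
\end{equation}

\paragraph{The bound $\tau_o\le e\tau_c$.} Let $c_j$ be the coefficients of $g$ in the orthonormal Hermite basis. Then $M(v)=\sum_jc_j^2(1-(1-v)^j)$ is concave and increasing on $[0,1]$, with $M(0)=0$. Also $K(m,1-m^2)=2M(1-m)$ for $m\in[0,1)$.

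Given $v\in(0,1]$, choose $m\ge0$ with $1-m^2=ve^{1-v}$. Then $k(m,1-m^2)=k(0,v)$. We claim that $1-m\le ev/2$. This is clear for $v\ge2/e$. For $v\le2/e$ it is equivalent to $e^{-v}\le1-ev/4$, which holds at $0$ and at $2/e$ (as $2/e>\log2$), and in between by convexity. By monotonicity and concavity of $M$, we get $K(m,1-m^2)\le eM(v)$. Hence $\tau_o\le e\tau_c$.

\section{Generalization}\label{sec:gen}

\subsection{Generalization Time}

In the condensed phase a kernel estimate is governed by the nearest data point \cite{bm}. This suggests $t_g\simeq d_N$, provided that no other minimum of $\tilde D_N$ is lower. We prove this in both limits.

Write
\[
\tilde D_N(t)=\frac12\log(2\pi t)+f_N(t)=\frac12\log(2\pi t)+\frac{d_N}{2t}+j_N(t).
\]
Factoring the largest term out of $S(t)$ shows that $j_N$ is non-increasing, with $0\le j_N\le\frac1N\log P$. Since $g$ is non-constant, $d_N>0$. So minimizers exist, and they satisfy $t_g\ge d_N$.

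Let $\varphi(y)=\log y+1/y-1$, which increases from $0$ on $[1,\infty)$. The inequality $\tilde D_N(t_g)\le\tilde D_N(d_N)$ gives
\begin{equation}\label{eq:tg}
\varphi(t_g/d_N)\le\tfrac2N\log P-2j_N(t_g).
\end{equation}
If $a\le a_1$, the right side is at most $2a_1\alpha_D+o(1)$. So $d_N$ may be replaced by $t_g$ in \eqref{eq:thin}.

Now let $a$ be large and $\alpha_D\le\bar\alpha$, and let $(d,t)$ be a limit point of $(d_N,t_g)$ as $N\to\infty$. Below, $o(1)$ refers to $a\to\infty$. By \eqref{eq:dense}, $d=(1+o(1))\alpha_Dt_*\le t_*$. By \eqref{eq:tg}, $t\le e^{2\alpha+1}d=O(e^{-2(1-\bar\alpha)a})$. Hence \eqref{eq:near} applies at $t'=\max(t,t_*)$. Combining \eqref{eq:tg} with the monotonicity of $j_N$, Lemma \ref{lem:first} and the continuity of $\Psi$,
\[
\varphi(t/d)\le2\alpha-2\Psi(t')+d/t'\le\alpha_D\,\varphi(t'/t_*)+o(1).
\]
Since $1\le t'/t_*\le t/d$, we obtain $(1-\bar\alpha)\varphi(t/d)\le o(1)$. Thus $t_g\simeq r_*$, and Theorem \ref{thm:main}(a) is proved.

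It remains to join the two ranges of $a$. Given $\ve$, choose $a_1$ so that part (a) holds with error $\ve$ for $a\ge a_1$. For each fixed $a\ge a_1$, let $\alpha_D\to0$ in both part (a) and \eqref{eq:thin}, the latter with $a$ in place of $a_1$. This shows that $(\tau_g,\tau_c,\tau_o)(a)$ is within relative error $\ve$ of
\[
(1,1,e)\;\E g'(U)^2\,e^{-2a}.
\]
So part (a) implies part (b) on $a\ge a_1$ with error $O(\ve)$, while \eqref{eq:thin} covers $a\le a_1$. Finally, $\tau_g/\tau_c$ is bounded on $a\ge a_1$ by the same comparison, and it is at most $K(0,1)/\tau_c(a_1)$ on $a\le a_1$. This completes the proof of Theorem \ref{thm:main}. \qed

\subsection{Generalizing before the Onset}

To prove Theorem \ref{thm:counter} we build data that are nearly isotropic Gaussian, with a rare population close to the origin. At time $1$ this population alone fits the target better than the typical points do at any time up to $1/2$. The tool is the following lemma, proved in Appendix \ref{app:sharp}.

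\begin{lemma}\label{lem:osc}
Let $w$ be Lipschitz and $1$-periodic, and let $X,X'$ be independent copies of its value at a uniform point. Let $\chi$ be bounded and Lipschitz, and take $g(u)=\chi(u)w(nu)$. As $n\to\infty$, $g(U)$ converges in law to $\chi(U)X$, and
\[
A(m,v,t)\to-\E_{U,X}\log\E_{W,X'}\exp\Big(-\frac{(\chi(U)X-\chi(mU+\sqrt vW)X')^2}{2t}\Big),
\]
locally uniformly in $m\in\mathbb R$ and $v,t>0$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:counter}]
Let $\chi_1(u)=\min(1,|u|)$ and $t_1=e^{-2\alpha}$. For $\sigma\in[0,\infty]$, with $\chi_1(\pm\infty)=1$, set
\[
J_X(\sigma,t)=-\E_X\log\E_{W,X'}e^{-(X-\chi_1(\sigma W)X')^2/2t}.
\]
If $X$ is standard Gaussian, $J_X-\frac12\log(e/t)$ equals $\mathrm{KL}(\N(0,1)\|Q)$, where $Q$ is the centered Gaussian mixture with random variance $t+\chi_1(\sigma W)^2$. Comparing second and fourth moments, $Q=\N(0,1)$ only if this variance equals $1$ almost surely. That is impossible for $0<t<1$. By continuity and compactness there is $\delta>0$ with $J_X\ge\frac12\log(e/t)+3\delta$ on $[0,\infty]\times[t_1,\frac12]$.

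Now clip $X$ to $[-b,b]$. By dominated convergence, $J_X$ is jointly continuous in $(b,\sigma,t)$ up to $b=\infty$. So for some finite $b$ the bound still holds with $2\delta$. The clipped law is the value distribution of a periodic Lipschitz $w$, namely the clipped Gaussian quantile function composed with a triangular wave. Choose $\eta>0$ with $2b^2\eta/t_1\le\delta/2$, and take
\[
g(u)=\chi_1(u/\eta)\,w(nu).
\]
Fix $v_0>0$ with $(1+b\sqrt{v_0}/\eta)^2\le1+\delta/2$. Let $\alpha_D$ be any value with $\alpha_Dk(0,v_0)<\min(\delta/4,\alpha)$. The frequency $n$ is chosen last.

In the limit of Lemma \ref{lem:osc}, replacing $\chi_1(U/\eta)$ by $1$ changes the value by at most $\Prob(|U|<\eta)\,2b^2/t_1\le\delta/2$. After this replacement, Jensen's inequality in $U$ bounds the limit below by $J_X(\sqrt{m^2+v}/\eta,t)$. Since $\{k\le a\}$ is compact and $\E X^2<1$, for large $n$ we have
\begin{equation}\label{eq:gap}
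\Psi(t)\ge\tfrac12\log(e/t)+\delta\quad\text{on }[t_1,\tfrac12],\qquad \E g(U)^2\le1 .
\end{equation}

Lemma \ref{lem:first} at $t_1$ gives $\liminf d_N\ge(1+2\delta)t_1$, so $t_g>t_1$ eventually. If $t_g$ converged to a point of $[t_1,\frac12]$ along a subsequence, then Lemma \ref{lem:first}, \eqref{eq:gap} and the monotonicity of $f_N$ would give
\[
\liminf\tilde D_N(t_g)\ge\tfrac12\log(2\pi e)+\delta
\]
along that subsequence. On the other hand $|g(u)|\le b|u|/\eta$, so $K(0,v_0)\le1+\delta/2$. By \eqref{eq:iso} and Lemma \ref{lem:tilt},
\[
\limsup\tilde D_N(1)\le\tfrac12\log(2\pi e)+\delta/2 .
\]
This contradicts minimality, so $t_g>1/2$ for large $N$.

Finally, $I(t)\le B(1,t)\le\frac12\log(1+1/t)$ gives $\bar t_c\le(e^{2\alpha}-1)^{-1}$. For $\alpha\ge2$, Theorem \ref{thm:order} then gives $t_c<t_o\le5e^{-2\alpha}$ w.h.p.
\end{proof}

\section{Conclusions}

For highly structured or densely sampled data, the sequence of phases proposed in \cite{source} holds for every Lipschitz activation, and its boundaries are explicit.
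\begin{itemize}
\item When $\log P\gg D$ and $\alpha_D<\alpha_{\max}$, the activation enters only through the constant $\kappa$, and $t_g:t_c:t_o\simeq\alpha_D:1:e$.
\item When $\alpha_D\to0$, at any value of $\alpha$, the ratio $t_o/t_c$ is asymptotically at most $e$ and $t_g/t_c=O(\alpha_D)$.
\item At general parameters, onset always precedes collapse in the reverse process, by a factor of at most $4$ in time. The optimal stopping time need not lie in the memorization phase.
\end{itemize}
We have not determined the exact limits of $t_o$ and $t_g$ when $\alpha$ and $\alpha_D$ are both fixed. There we have only bounds, and we do not settle whether $t_g<t_c$ holds for $\tanh$ at all parameters. Recent work on non-convex perceptron free energies \cite{oai,cm} may help with these questions.

\begin{thebibliography}{99}\small
\bibitem{source} B. Achilli, L. Ambrogioni, C. Lucibello, M. M\'ezard, E. Ventura. Memorization and generalization in generative diffusion under the manifold hypothesis. arXiv:2502.09578, 2025.
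\bibitem{barbier} J. Barbier, F. Krzakala, N. Macris, L. Miolane, L. Zdeborov\'a. Optimal errors and phase transitions in high-dimensional generalized linear models. \emph{PNAS} 116:5451--5460, 2019.
\bibitem{bbbm} G. Biroli, T. Bonnaire, V. de Bortoli, M. M\'ezard. Dynamical regimes of diffusion models. \emph{Nature Communications} 15:9957, 2024.
\bibitem{bm} G. Biroli, M. M\'ezard. Kernel density estimators in large dimensions. arXiv:2408.05807, 2024.
\bibitem{cm} H.-B. Chen, J.-C. Mourrat. On Hamilton--Jacobi equations and perceptron models. arXiv:2611.20870, 2026.
\bibitem{gvm} A. J. George, R. Veiga, N. Macris. Analysis of diffusion models for manifold data. arXiv:2502.04339, 2025.
\bibitem{goldt} S. Goldt, M. M\'ezard, F. Krzakala, L. Zdeborov\'a. Modeling the influence of data structure on learning in neural networks: the hidden manifold model. \emph{Phys. Rev. X} 10:041044, 2020.
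\bibitem{gsv} D. Guo, S. Shamai, S. Verd\'u. Mutual information and minimum mean-square error in Gaussian channels. \emph{IEEE Trans. Inf. Theory} 51:1261--1282, 2005.
\bibitem{ho} D. Haussler, M. Opper. Mutual information, metric entropy and cumulative relative entropy risk. \emph{Ann. Statist.} 25:2451--2492, 1997.
\bibitem{hkg} H. Hunt, M. Kamb, S. Ganguli. An exact information theory of generalization phase transitions in Bayesian diffusion models. arXiv:2607.08041, 2026.
\bibitem{kt} A. Kolchinsky, B. D. Tracey. Estimating mixture entropy with pairwise distances. arXiv:1706.02419, 2017.
\bibitem{lm} C. Lucibello, M. M\'ezard. The exponential capacity of dense associative memories. \emph{Phys. Rev. Lett.} 132:077301, 2024.
\bibitem{mg} C. Merger, S. Goldt. Local coverage governs memorization in diffusion models. arXiv:2606.14390, 2026.
\bibitem{oai} OpenAI. The free energy of the spherical random perceptron. Preprint, github.com/openai/math, 2026.
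\bibitem{tv} A. M. Tulino, S. Verd\'u. \emph{Random Matrix Theory and Wireless Communications}. Now Publishers, 2004.
\bibitem{vh} S. Verd\'u, T. S. Han. A general formula for channel capacity. \emph{IEEE Trans. Inf. Theory} 40:1147--1157, 1994.
\end{thebibliography}

\appendix

\section{The Scalar Problems: Proof of Lemma \ref{lem:scalar}}\label{app:scalar}

Throughout, $s=v/t$ and $q=m^2+v$.

\subsection{A global bound}

We show that for every $p\in(0,\alpha_{\max})$ there is $C=C(g,p)$ such that, for all $m,v,t$,
\begin{equation}\label{eq:coarse}
2A(m,v,t)\ge p\log(s/q)-C,\qquad 2B(v,t)\ge p\log s-C .
\end{equation}
The sets $\mathcal E_c=\{u:|g(u+h)-g(u)|\ge c|h|\text{ for all }|h|\le c\}$ increase as $c\downarrow0$, and their union contains $\{g'\ne0\}$. Fix $c\le1$ with $p'=\Prob(U\in\mathcal E_c)\ge p$. If $J$ is an interval of length at most $c$, the restriction of $g$ to $\mathcal E_c\cap J$ has a $1/c$-Lipschitz inverse. Hence, for all $y$,
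\begin{equation}\label{eq:int}
\int_{\mathcal E_c\cap J}e^{-(g(u)-y)^2/2t}\,du\le\sqrt{2\pi t}/c .
\end{equation}
Also, the suprema of a Gaussian density of variance $\sigma^2$ over a partition into intervals of length $l$ sum to at most $C(1/\sigma+1/l)$.

For $A$, partition the line into intervals $J_j$ of length $l=\min(c,\sqrt v/|m|)$ and pick $u_j\in J_j$. For $u\in J_j$, the density of $\N(mu,v)$ is at most $\sqrt{2e}$ times that of $\N(mu_j,2v)$, which does not depend on $u$. Applying \eqref{eq:int} on each interval gives
\[
\E\big[e^{-\Delta_{m,v}^2/2t};\,U\in\mathcal E_c\big]\le C\sqrt t/l\le C'\sqrt{q/s}.
\]
Drop the non-negative contribution of $U\notin\mathcal E_c$ to $A$, and use Jensen's inequality on the rest. This gives $2A\ge p'\log(s/q)-C$. Since $A\ge0$, we may replace $p'$ by $p$.

For $B$, we use the Bhattacharyya bound $i(X,1/t)\ge-\E_X\log\E_{X'}e^{-(X-X')^2/8t}$, where $X'$ is an independent copy of $X$ \cite{ho,kt}. Given $V$, the variable $U_v$ and its copy $U_v'$ are independent Gaussians of variance $v\le1$. Intervals of length $c$ and \eqref{eq:int} give
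\[
\E\big[e^{-(g(U_v)-g(U'_v))^2/8t};\,U_v\in\mathcal E_c\big]\le C/\sqrt s .
\]
Since $U_v$ is standard Gaussian, the same use of Jensen's inequality completes \eqref{eq:coarse}.

\subsection{Local behavior}

Consider sequences with $v_n\to0$ and with $m_n$ and $s_n=v_n/t_n$ bounded. Write $A_n,B_n,\Delta_n$ for the corresponding quantities. We claim that
\begin{gather}
2B_n=\Lambda(s_n)+o(s_n),\label{eq:locB}\\
A_n=O(s_n)\quad\Longrightarrow\quad m_n^2\to1\ \text{ and }\ 2A_n\ge\Lambda(s_n)-o(s_n).\label{eq:locA}
\end{gather}

For \eqref{eq:locB}, condition on $x=\sqrt{1-v_n}\,V$. Apply \eqref{eq:lip} at $s_n$ to $(g(x+\sqrt{v_n}W)-g(x))/\sqrt{v_n}$ and $g'(x)W$. Both are bounded by $L|W|$, and their $L^2$ distance tends to $0$ for almost every fixed $x$. The second has information $\frac12\log(1+s_ng'(x)^2)$. The law of $x$ tends to $\N(0,1)$ in total variation, so averaging over $x$ proves \eqref{eq:locB}.

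For \eqref{eq:locA}, pass to a subsequence with $m_n\to m$ and $s_n\to s_\infty$, and fix $\bar s>s_\infty$. By concavity, for large $n$,
\begin{equation}\label{eq:sbar}
\frac{A_n}{s_n}\ge\frac1{\bar s}\,\E_U\big[-\log\E_We^{-\bar s\Delta_n^2/2v_n}\big].
\end{equation}
If $g(mu)\ne g(u)$ for some $u$, then $\Delta_n^2/v_n\to\infty$ on an open set of values of $U$. Fatou's lemma would then contradict $A_n=O(s_n)$. So $g(m\,\cdot)=g$. Iterating this identity forces $|m|=1$, because $g$ is non-constant and continuous at $0$. If $m=-1$, then $g$ is even and $A$ is even in $m$. We may therefore assume $m_n\to1$.

At a point $U=u$ where $g$ is differentiable,
\[
\Delta_n/\sqrt{v_n}=-(g'(u)+o(1))(W+\theta_n),\qquad \theta_n=(m_n-1)u/\sqrt{v_n},
\]
uniformly for bounded $W$. For all $b\ge0$ and all $\theta$ we have $\E e^{-b(W+\theta)^2/2}\le(1+b)^{-1/2}$. Fatou's lemma in \eqref{eq:sbar} thus gives $\liminf2A_n/s_n\ge\Lambda(\bar s)/\bar s$. Since $\Lambda(s)/s$ extends continuously to $s=0$, letting $\bar s\downarrow s_\infty$ proves \eqref{eq:locA}.

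\subsection{Optimization}

Fix $p\in(\bar\alpha,\alpha_{\max})$. Suppose that $\phi\ge0$ is concave, with $\phi(0)=0$ and $\phi(s)\ge p\log s-C$. For $\alpha_D\le\bar\alpha$, concavity gives $\phi(\alpha_Dy)/\alpha_D\ge\phi(\bar\alpha y)/\bar\alpha$. Hence
\begin{equation}\label{eq:coer}
\phi(\alpha_Dy)/\alpha_D-\log y\ge c'|\log y|-C',
\end{equation}
where $c'>0$ and $C'$ depend only on $p,\bar\alpha,C$.

This applies to $\phi=\Lambda$. The bracket in \eqref{eq:kappa} is at most $L^2$ at $y=1$, so $y_*$ and $\kappa$ stay in a compact subset of $(0,\infty)$. As $\alpha_D\to0$, the bracket tends locally uniformly to $y\,\E g'(U)^2-\log y$. Hence $\kappa\to\E g'(U)^2$.

Substitute $v=\tau y$, so that $s=\alpha_Dy$. Then $2I/\alpha_D+\log\tau$ and $2\Psi/\alpha_D+\log\tau$ are the infima of
\[
v-1-\log y+2B/\alpha_D\qquad\text{and}\qquad q-1-\log y+2A/\alpha_D .
\]
By \eqref{eq:coarse}, inequality \eqref{eq:coer} applies to $2B$ as a function of $s$ at fixed $v$, and to $2A$ as a function of $s/q$ at fixed $(m,v)$. The two expressions are therefore at least
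\[
c'|\log y|-C'-1\qquad\text{and}\qquad (q-1-\log q)+c'|\log(y/q)|-C' .
\]

Take any sequence with $\tau\to0$ and $\alpha_D\le\bar\alpha$. The first expression can stay bounded above only if $y$ stays in a compact subset of $(0,\infty)$. On such a set $v\to0$, and by \eqref{eq:locB} the expression equals $\Lambda(\alpha_Dy)/\alpha_D-\log y-1+o(1)$. Its infimum is thus $\log\kappa+o(1)$.

If the second expression stays bounded above, then $y$ and $q$ stay in a compact subset of $(0,\infty)$, $v\to0$, and $A=O(\alpha_D)=O(s)$. By \eqref{eq:locA}, $q\to1$ and the expression is at least $\Lambda(\alpha_Dy)/\alpha_D-\log y-o(1)\ge1+\log\kappa-o(1)$. \qed

\section{The Tangent Gaussian: Proof of Lemma \ref{lem:trial}}\label{app:trial}

Let $u=Fz^0/\sqrt D$, $b_i=g'(u_i)^2$ and $H=F^\top\mathrm{diag}(b)F/N$. Given $z^0$, the $u_i$ are i.i.d., with a law that tends to $\N(0,1)$ in total variation. So the law of large numbers applies to bounded measurable functions of the $u_i$. For $\eta>0$ take
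\[
\pi=\N\big(z^0,\ r(H+\eta)^{-1}\big).
\]

\paragraph{Distance.} Under $\pi$, the coordinate $F_iz/\sqrt D$ has law $\N(u_i,r\sigma_i^2)$, where $\sigma_i^2=F_i(H+\eta)^{-1}F_i^\top/D$. W.h.p.\ $\sigma_i^2\le2/\eta$ for all $i$. Also
\[
\frac1N\sum_ib_i\sigma_i^2=\frac1D\operatorname{tr}\big[H(H+\eta)^{-1}\big]\le1 .
\]
The linearization error
\[
\rho_r(x)=\sup_{\sigma^2\le2/\eta}\E\Big(\frac{g(x+\sqrt r\sigma W)-g(x)}{\sqrt r}-g'(x)\sigma W\Big)^2
\]
is at most $8L^2/\eta$, and it tends to $0$ as $r\to0$ wherever $g$ is differentiable. By Minkowski's inequality,
\begin{equation}\label{eq:dist}
\E_\pi\|G(z)-\xi^0\|^2/N\le r\big(1+\sqrt{\E\rho_r(U)}\big)^2+o_\Prob(1).
\end{equation}

\paragraph{Divergence.} The Gaussian formula for the KL divergence gives
\begin{equation}\label{eq:kl}
\frac2D\mathrm{KL}(\pi\|\nu)\le\frac r\eta-\log r+\frac1D\log\det(H+\eta)+o_\Prob(1).
\end{equation}
Such determinants are classical in random matrix theory \cite{tv}. We need only an upper bound, which is elementary. Choose a basis of $\mathbb R^D$ whose first vector is parallel to $z^0$. The last $n=D-1$ columns of $F$ are then standard Gaussian and independent of $b$. Let $\tilde H$ be the corresponding block of $H$. Fischer's inequality gives $\det(H+\eta)\le(H_{11}+\eta)\det(\tilde H+\eta)$, and $H_{11}\le2L^2$ w.h.p.

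Let $e_j$ be the elementary symmetric polynomials. Expand in principal minors, apply Cauchy--Binet, and use $e_j(b)\le s^{-j}\prod_i(1+sb_i)$. For every $s>0$ this gives
\[
\E[\det(\tilde H+\eta)\mid b]=\sum_{j=0}^n\frac{n!\,\eta^{n-j}}{(n-j)!\,N^j}\,e_j(b)\le\frac{n!\,e^{\eta Ns}}{(Ns)^n}\prod_{i=1}^N(1+sb_i).
\]
Take $s=\alpha_Dy_*$. Markov's inequality and Stirling's formula give
\[
\frac1D\log\det(H+\eta)\le-1-\log y_*+\frac{\Lambda(\alpha_Dy_*)}{\alpha_D}+\eta y_*+o_\Prob(1)=\log\kappa+\eta y_*+o_\Prob(1).
\]
Since $y_*$ is bounded, we can first choose $\eta$ with $\eta y_*\le\ve$ for all $\alpha_D\le\bar\alpha$. We then choose $r_0$ so that $r/\eta\le\ve$ and $(1+\sqrt{\E\rho_r(U)})^2\le1+\ve$ for $r\le r_0$. The lemma follows from \eqref{eq:dist} and \eqref{eq:kl}. \qed

\section{Oscillating Activations and Optimal Constants}\label{app:sharp}

\subsection{Proof of Lemma \ref{lem:osc}}

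If $Y$ has a density, the Riemann--Lebesgue lemma shows that $(Y,w(nY))$ converges in law to $(Y,X)$, with $X$ independent of $Y$. This gives the first claim. It also gives
\[
\E_We^{-(x-g(y+\sqrt vW))^2/2t}\longrightarrow\E_{W,X'}e^{-(x-\chi(y+\sqrt vW)X')^2/2t}.
\]
For bounded $x$ and for $(v,t)$ in a compact set, these functions are bounded below by a positive constant. They are also equicontinuous in $(x,y,v,t)$, since $\N(y,v)$ is continuous in total variation. Their logarithms are therefore bounded and converge locally uniformly. Substitute $(x,y)=(g(U),mU)$ and use the convergence of $(U,w(nU))$. This gives the limit of $A$, and equicontinuity makes it locally uniform. \qed

\subsection{The constant 4}

Fix $\theta<4$, and let $X,X'$ be independent uniform signs. Then
\[
-\E_X\log\E_{X'}e^{-(X-X')^2/2\theta t}=\log2-\log(1+e^{-2/\theta t}),
\]
whereas
\[
i(X,1/t)=\log2-\E\log\big(1+e^{-2/t+2Z/\sqrt t}\big)\le\log2-(\log2)\,\Prob(Z>t^{-1/2}).
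\]
The last probability is $e^{-(1+o(1))/2t}$, which dominates $e^{-2/\theta t}$ as $t\to0$. So for small $t$ the first quantity exceeds the second. Fix such a $t$, and an $\alpha$ strictly between the two.

By continuity and \eqref{eq:lip}, both strict inequalities persist when $X$ is the value of a trapezoidal wave $w$ close to a square wave. Fix any $\alpha_D$ and take $g(u)=w(nu)$. For large $n$, Lemma \ref{lem:osc} and \eqref{eq:lip} give $\Psi(\theta t)>\alpha>B(1,t)\ge I(t)$. Hence $t_o\ge\theta t>\theta t_c$ w.h.p.

\subsection{The constant 1}

Fix $a$, take $g(u)=(u-b)_+$, and let $b\to\infty$. Norms are taken under the standard Gaussian law. For fixed $v<1$, the positivity of $g$ gives
\[
K(0,v)\le\|g\|_2^2+\E g(\sqrt vW)^2=(1+o(1))\|g\|_2^2 .
\]
By Gaussian hypercontractivity and H\"older's inequality,
\[
\|\E(g(U_v)|V)\|_2\le\|g\|_{2-v}\le\Prob(U>b)^{\frac1{2-v}-\frac12}\|g\|_2 .
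\]
So $M(v)=(1-o(1))\|g\|_2^2$ uniformly on $\{v\le1:k(0,v)\le a\}$, and $\tau_c\ge(1-o(1))\|g\|_2^2/2a$. It follows that $\limsup_{b\to\infty}\tau_o/\tau_c\le a/(a-k(0,v))$ for $v$ close to $1$, and this bound tends to $1$ as $v\uparrow1$. By Theorem \ref{thm:main}(b), $t_o/t_c$ is w.h.p.\ as close to $1$ as desired when $b$ is large and $\alpha_D$ is then taken small. \qed

\end{document}
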